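# Reactive Circular Fields among Planar Point Clouds: A Flux Criterion for Collision Avoidance and Goal Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular field (CF) planners steer a robot directly from point cloud data. However, their safety for obstacles given by such data has only been argued qualitatively, and limit cycles have not been excluded. We show that, for a point mass moving at constant speed in a static planar environment, both questions are governed by the flux of the attractive force. The criterion requires the normalized inflow through every simple closed curve to lie above $2\pi$ if the curve encloses the goal and below $2\pi$ otherwise, with a uniform margin. Proportional navigation with gain larger than one satisfies it.

Suppose that the criterion holds and that the attractive force works in empty space. Then, for every point cloud, gain and choice of avoidance directions, almost every trajectory reaches the goal. Moreover, let obstacles of arbitrary shape be sampled by $N$ points with a limiting distribution and consistent avoidance directions. For starts that are connected to the goal outside the range of the field, the collision probability is at most $\exp(-(I+o(1))N^2)$. The rate $I>0$ is a weighted Dirichlet energy, and it is exact under a nondegeneracy condition.

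Conversely, if some curve strictly violates the criterion, then for short field ranges an open set of initial states collides for all large $N$. Finally, we consider the variable-speed planner of Becker, Köhler, Haddadin and Müller with arbitrary gains and a minimum speed of at most half the maximum speed. From an open set of initial conditions, it spirals into a large, densely sampled disc in both avoidance directions.

## I. Introduction

Robots in cluttered surroundings need planners that react immediately to sensor data and still come with guarantees. Circular fields are attractive for this purpose. Each measured point exerts a force perpendicular to the velocity, the forces are added, and no geometric model is required. The basic question is whether this superposition, together with an attractive force, keeps the robot away from the body behind the points and brings it to the goal.

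*Related work:* Circular fields were introduced in [2] as an alternative to potential fields [3] and were developed further in [4]–[6]. For related forces, avoidance of a single obstacle without an attractive force is proved in [7].

The closest work is that of Becker, Köhler, Haddadin and Müller [1]. They determine the colliding initial conditions for one point obstacle and treat additional forces as bounded disturbances. They leave two problems open. Their argument for point clouds is qualitative. Their convergence theorem assumes that the attractive force eventually stays switched on, which can fail because of limit cycles.

Other reactive methods obtain convergence from a map [8], from convexity [9], or from switching logic or randomization [10], [11]. These results do not apply to the CF force.

Several ideas used below have precedents. Counting turns to escape from a maze is the principle of the Pledge and Angulus algorithms [12], [13]. Constant-speed motion under a projected force is a Gaussian thermostat, whose paths are geodesics of a Weyl connection [14]. The Gauss–Bonnet formula is a classical tool for excluding closed geodesics, and [15] applies it to connections with poles. Averaging over the level curves of a planar function follows the viewpoint of [16].

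*Contribution:* We keep the CF force of [1], including its cutoff, and identify the attractive forces that can be combined with it at constant speed. The starting point is that the CF force of an entire cloud changes the heading by an exact differential. This leads to a flux margin $\delta_*$, which depends only on the attractive force (Section II).

- If $\delta_*>0$ and the goal is reached in empty space, then almost every trajectory reaches it in every point cloud. The path length in a bounded region is at most linear in the number of points (Theorem 1).
- Under the same conditions and the sampling assumptions of Section IV, collisions with extended obstacles are exponentially unlikely in $N^2$, with an explicit rate (Theorem 2).
- If $\delta_*<0$, this guarantee fails for a smooth obstacle and all short field ranges (Theorem 3).
- The variable-speed planner of [1] fails for a single large disc if its minimum speed is at most half its maximum speed (Theorem 4).

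The borderline case $\delta_*=0$ is not decided.

*Notation:* We write $J$ for the rotation by $\pi/2$, $D(y,\rho)$ for an open disc, and $\log^+=\max(\log,0)$. The heading is $e=(\cos\theta,\sin\theta)$. A prime denotes differentiation with respect to path length $\ell$. The measure $\mathrm dx\,\mathrm d\theta$ on the states $(x,\theta)\in\mathbb R^2\times S^1$ is denoted by $\operatorname{vol}$. Constants $C$ may change from line to line.

## II. Circular Field Motion Planner

### A. Circular Field Force

Let $P=\{p_1,\dots,p_N\}$ consist of distinct static points with avoidance directions $b_i\in\{\pm1\}$. For the magnetic field vectors $(0,0,-b_i)$, gain $k_{\rm CF}>0$ and range $d>0$, the force of [1] on a unit mass is

$$F_{\rm CF}=k_{\rm CF}\sum_{|x-p_i|\le d}b_i\,\frac{(x-p_i)\cdot e}{|x-p_i|^2}\,Je.\tag{1}$$

Given a reference speed $v$, we set $c=k_{\rm CF}/v^2$ and

$$\Phi(x)=c\sum_{i=1}^Nb_i\log^+\frac d{|x-p_i|},\qquad \nabla\Phi(x)=c\sum_{|x-p_i|\le d}b_i\frac{p_i-x}{|p_i-x|^2}.\tag{2}$$

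A trajectory ends when it reaches a point of $P$ or the goal disc $B=\{|x-x_g|\le\xi\}$, where $\xi>0$.

### B. Attractive Force

The planner of [1] uses a velocity limiting controller (VLC) with maximum speed $v$:

$$\ddot x=F_{\rm CF}+k_{\rm VLC}(f-k_v\dot x),\qquad f=\min\big(k_p|x_g-x|,\,k_vv\big)\frac{x_g-x}{|x_g-x|}.\tag{3}$$

Outside $B$, one sets $k_{\rm VLC}=0$ if $|\dot x|\le v_{\min}$ and $\dot x\cdot(f-k_v\dot x)\le0$, and $k_{\rm VLC}=1$ otherwise. Solutions are understood in the sense of Filippov. The speed remains in $[v_{\min},v]$, see [1, Propositions 1 and 2].

Our main object is the constant-speed planner, in which the attractive force only steers:

$$\ddot x=F_{\rm CF}+v^2(G\cdot Je)Je,\qquad|\dot x|=v.\tag{4}$$

Here $G=-\nabla U$ with $U\in C^2(\mathbb R^2\setminus\{x_g\})$. All statements refer to (4) unless (3) is mentioned. The following requirement is clearly necessary for goal convergence.

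**Assumption 1.** Without obstacles, $B$ is reached from almost every initial state.

### C. Flux Criterion

For a $C^1$ Jordan curve $\Gamma$ that avoids $x_g$, let $Q(\Gamma)$ be the flux of $G$ into its bounded side. Define

$$\delta(\Gamma)=\begin{cases}Q(\Gamma)-2\pi&\text{if }\Gamma\text{ encloses }x_g,\\2\pi-Q(\Gamma)&\text{otherwise,}\end{cases}\qquad\delta_*=\inf_\Gamma\delta(\Gamma).\tag{5}$$

The *flux criterion* is $\delta_*>0$. Smooth curves give the same infimum, and small circles show that $\delta_*\le2\pi$. The tangent of a Jordan curve turns by $\pm2\pi$. Hence, if $\Gamma$ is oriented with the goal on its left,

$$\delta(\Gamma)=\oint_\Gamma(G\cdot J\,\mathrm dx-\mathrm d\theta).\tag{6}$$

**Example 1.** Proportional navigation turns the robot at $a$ times the rotation rate of the line of sight. It corresponds to

$$G=a\,\frac{x_g-x}{|x_g-x|^2},\qquad\delta_*=2\pi\min(1,a-1),\tag{7}$$

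since $Q$ only takes the values $0$ and $2\pi a$. Thus the criterion holds for $a>1$.

Assumption 1 then holds as well. Let $\varrho=|x-x_g|$, and let $\chi$ be the angle from $x-x_g$ to $e$. Without obstacles, $\varrho'=\cos\chi$ and $\chi'=(a-1)\sin\chi/\varrho$, so $\varrho^{1-a}\sin\chi$ is constant. Unless $\sin\chi=0$, the angle $|\chi|$ increases to $\pi$, which forces $\varrho\to0$.

In contrast, a linear spring and an attraction of constant magnitude both have $\delta_*=-\infty$. Their inflow into large discs beside the goal is unbounded.

## III. Goal Convergence

In this section, we derive auxiliary dynamics, exclude recurrent motion, and prove convergence for arbitrary point clouds.

### A. Auxiliary Dynamics

**Lemma 1.** Let $m=|\dot x|^2/v^2$. For almost every $\ell$,

$$m\theta'=-(\Phi\circ x)'+g,\tag{8}$$

where $g=G\cdot Je$ for (4) and $g=k_{\rm VLC}\,f\cdot Je/v^2$ for (3).

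*Proof.* The normal acceleration is $|\dot x|^2\theta'$, and $F_{\rm CF}=-v^2(\nabla\Phi\cdot e)Je$. The cutoff does not affect the chain rule, because $(x-p_i)\cdot e=0$ for almost every $\ell$ with $|x-p_i|=d$. ∎

For (4), the auxiliary state $H=\theta+\Phi(x)$ therefore satisfies

$$x'=e,\qquad H'=G\cdot Je,\qquad\theta=H-\Phi(x).\tag{9}$$

In particular, $H$ is conserved if $G=0$. The value of $\Phi$ thus stores the accumulated turning, like the counter of the Pledge algorithm.

System (9) is locally Lipschitz away from $P\cup\{x_g\}$, so its flow is unique and locally bi-Lipschitz. It is also reversible: replacing $e$ by $-e$ retraces the path. The substitution $\theta\mapsto H$ preserves volume, and the divergence of (9) is $-\nabla\Phi\cdot Je-G\cdot e$. By Liouville's formula, the Jacobian determinant of the flow equals, almost everywhere, the quantity $\mathcal J$ defined by

$$\log\mathcal J(\ell)=U(x(\ell))-U(x(0))-\int_0^\ell\nabla\Phi\cdot Je.\tag{10}$$

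### B. Absence of Limit Cycles

The next lemma shows that no closed curve solves (8), even approximately. Self-intersections are allowed.

**Lemma 2.** Every closed regular $C^{1,1}$ curve $\gamma$ that avoids $P\cup\{x_g\}$ satisfies

$$\int_\gamma\big|\theta'+(\Phi\circ\gamma)'-G\cdot Je\big|\,\mathrm d\ell\ge\delta_*.\tag{11}$$

*Proof.* Taking the positive part is continuous on $W^{1,1}$, so the integral is continuous under $W^{2,1}$ perturbations of $\gamma$. We may therefore assume that $\gamma$ is smooth and that its only self-intersections are finitely many transversal double points.

Let $\Omega$ be the component of the complement of $\gamma$ in the sphere that contains $x_g$. Since $\gamma$ is connected, $\partial\Omega$ is traced by one closed walk along arcs of $\gamma$, with $\Omega$ on the left. No arc is used twice, because the winding numbers on its two sides differ. At each double point, the walk turns left around a sector of angle less than $\pi$.

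Round off each corner by a short left-turning arc inside its sector. This gives a Jordan curve $\Gamma$ with the goal on its left. Since $\oint\mathrm d\Phi=0$, (6) yields

$$\delta_*\le\oint_\Gamma(G\cdot J\,\mathrm dx-\mathrm d\theta-\mathrm d\Phi).$$

On the rounding arcs $\mathrm d\theta\ge0$, so they contribute at most $o(1)$ as they shrink. The remaining arcs contribute at most the left side of (11). ∎

**Lemma 3.** Suppose $\delta_*>0$. Let $D(y,2\rho)$ avoid $P\cup\{x_g\}$, and let $|G|+|\nabla\Phi|\le1/\rho$ on this disc. Then the total length of any trajectory inside $D(y,\rho)$ is at most $C\delta_*^{-4}\rho$, with an absolute constant $C$.

*Proof.* Let $\eta>0$ be small. Suppose that the trajectory is in $D(y,\rho)$ at $\ell_1$ and at $\ell_2\ge\ell_1+\eta\rho$, with

$$|x(\ell_1)-x(\ell_2)|\le\eta^2\rho,\qquad|e(\ell_1)-e(\ell_2)|\le\eta.$$

On $[\ell_2-\eta\rho,\ell_2]$, add to $x$ the cubic $q$ with $q=q'=0$ at the left end and

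$$q(\ell_2)=x(\ell_1)-x(\ell_2),\qquad q'(\ell_2)=e(\ell_1)-e(\ell_2).$$

Then $|q|\le C\eta^2\rho$, $|q'|\le C\eta$ and $|q''|\le C/\rho$. We obtain a closed regular $C^{1,1}$ curve whose modified arc lies in $D(y,2\rho)$. The integrand of (11) is at most $C/\rho$ on that arc and vanishes elsewhere. Hence $\delta_*\le C\eta$, which is false if $\eta$ is a sufficiently small absolute multiple of $\delta_*$.

For this $\eta$, divide $D(y,\rho)\times S^1$ into $O(\eta^{-5})$ cells of spatial diameter at most $\eta^2\rho$ and angular width at most $\eta$. All visits to one cell occur within a single interval of length $\eta\rho$. Summing over the cells proves the claim. ∎

### C. Arbitrary Point Clouds

**Lemma 4.** For every $G$ and every point cloud, the initial states that hit a point of $P$ have volume zero.

The proof is given in Appendix A. For $R>\xi$, let $W_R=\{\xi\le|x-x_g|\le R\}$.

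**Theorem 1.** Suppose $\delta_*>0$. There is a constant $C_R$, depending only on $G$, $\xi$ and $R$, with the following property. For every cloud of $N$ points, every gain and range, and all avoidance directions, every trajectory has total length at most

$$L_N=C_R\big(1+(1+c)N\big)\tag{12}$$

inside $W_R$. In particular, there are no limit cycles. If Assumption 1 also holds, almost every trajectory avoids $P$ and reaches $B$ in finite time.

*Proof.* Let $M=4/\xi+\sup\{|G(x)|:\xi/2\le|x-x_g|\le2R\}$ and

$$\Lambda(y)=M+(4+2c)\sum_i|y-p_i|^{-1}.$$

For $y\in W_R\setminus P$, put $\rho(y)=1/\Lambda(y)$. On $D(y,2\rho(y))$ we have $\xi/2\le|x-x_g|\le2R$ and $\frac12\le|x-p_i|/|y-p_i|\le\frac32$. Consequently, $|G|+|\nabla\Phi|\le\Lambda(y)$ and $\Lambda\ge\frac23\Lambda(y)$ on this disc.

By Vitali's covering lemma, there are disjoint discs $D(y_k,\rho(y_k)/5)$ whose fivefold enlargements cover $W_R\setminus P$. By Lemma 3, the length in $W_R$ is at most

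$$C\delta_*^{-4}\sum_k\rho(y_k)\le C\delta_*^{-4}\int_{D(x_g,2R)}\Lambda\le C\delta_*^{-4}\big(MR^2+(1+c)NR\big).$$

This proves (12).

A maximal trajectory of finite length ends in $P\cup B$. By (12), one of infinite length eventually leaves every bounded set for good. At some integer $\ell$, its state therefore lies in the null set excluded by Assumption 1. The flow is locally bi-Lipschitz, so such initial states form a null set. Lemma 4 completes the proof. ∎

## IV. Collision Avoidance for Point Cloud Obstacles

Avoiding the samples is not sufficient, since the robot could pass between them. We now estimate the probability of coming within a fixed distance $r$ of the sampled set.

### A. Assumptions for the Analysis

Let $O\subset\mathbb R^2$ be compact, for example the union of the obstacle boundaries, and let $h=\operatorname{dist}(\cdot,O)$. The gain $c$ and the range $d$ are fixed.

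**Assumption 2.**

1. The clouds $P_N\subset O$ have $N$ points. Their empirical measures converge weakly to a probability measure $\mu$ with support $O$ that vanishes on every circle of radius $d$.
2. The avoidance directions are given by a function $b:O\to\{\pm1\}$ with $b(p)=b(q)$ whenever $|p-q|\le2d$.
3. The goal disc is out of range, that is, $h(x_g)>d+\xi$.

No convexity or smoothness is required, and a constant $b$ is always admissible. Let $\mathcal E$ and $\mathcal F$ be the components of $\{h>0\}$ and $\{h>d\}$, respectively, that contain $x_g$. Put $u_N=\Phi/N$ and

$$u(x)=c\int b(p)\log^+\frac d{|x-p|}\,\mathrm d\mu(p).\tag{13}$$

A *contour* is a Jordan curve in $\mathcal E$ on which $u$ is constant and $\nabla u\neq0$. We write $\Gamma_x$ for the contour through $x$, if there is one. For $y\in\mathcal E$, let $S(y)$ be the union of the contours that separate $y$ from $x_g$. This set is open. For $\delta_*>0$, define

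$$V(y)=\int_{S(y)}\frac{|\nabla u(x)|^2}{\delta(\Gamma_x)}\,\mathrm dx,\qquad I(r)=\inf\{V(y):y\in\mathcal E,\ h(y)\le r\}.\tag{14}$$

**Lemma 5.** Let Assumption 2 hold.

i) Outside $O$, the function $u$ is $C^1$, almost every value of $u$ is regular, and $(u_N,\nabla u_N)\to(u,\nabla u)$ locally uniformly.

ii) If $\delta_*>0$, then $V$ is finite and continuous on $\mathcal E$ and vanishes on $\mathcal F$. Moreover, $I(r)>0$ for $0<r<d$.

The proof is given in Appendix B.

### B. Volume Expansion

The following result is the core of the analysis. To leading order, the expansion of volume depends only on the endpoints of a trajectory.

**Proposition 1.** Suppose $\delta_*>0$, let Assumption 2 hold, and fix $r>0$ and $R>\xi$. There is a sequence $\varepsilon_N\to0$ such that every trajectory segment in $\mathcal E\cap\{h\ge r\}$ from $y_0\in W_R$ to $y_1\in W_R$ satisfies

$$\big|N^{-2}\log\mathcal J-\big(V(y_1)-V(y_0)\big)\big|\le\varepsilon_N.\tag{15}$$

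The proof is given in Appendix C. Intuitively, the robot must follow the contours of $u$. One lap along $\Gamma$ changes $u$ by $\pm\delta(\Gamma)/N$ and changes $\log\mathcal J$ by $\pm N\oint_\Gamma|\nabla u|$. The flux criterion ensures that the laps leading away from the goal are exactly the expanding ones.

### C. Collision Probability

Fix $R$ with $\{h\le d\}\subset D(x_g,R)$. Let $\mathcal C_N(r)$ be the set of initial states with position in $\mathcal F\cap W_R$ whose trajectories reach $\{h\le r\}$. Up to normalization, its volume is the collision probability of a robot of radius $r$ with a uniformly distributed initial state.

**Theorem 2.** Suppose $\delta_*>0$, let Assumptions 1 and 2 hold, and let $0<r<d$. Then

$$\limsup_{N\to\infty}N^{-2}\log\operatorname{vol}\mathcal C_N(r)\le-I(r)<0.\tag{16}$$

Almost every other initial state over $\mathcal F\cap W_R$ reaches $B$ with clearance greater than $r$. If $I(r_1)>I(r)$ for some $0<r_1<r$, then the limit in (16) exists and equals $-I(r)$.

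*Proof.* We first prove a transport inequality and then apply it in both directions of time.

**Part I.** Let $Z$ be a measurable set of states over $W_R$, and let $T:Z\to[\eta,\infty)$ be measurable. Suppose that for $T(z)-\eta\le\ell<T(z)$ the trajectory of $z$ lies in a set of states $Z_1$ and has $\mathcal J\ge\lambda$. Let $\phi_\ell$ be the flow and $Z^\ell=\{z\in Z:T(z)-\eta\le\ell<T(z)\}$. Then

$$\eta\lambda\operatorname{vol}Z\le\int_0^\infty\operatorname{vol}\phi_\ell(Z^\ell)\,\mathrm d\ell\le L_N\operatorname{vol}Z_1.\tag{17}$$

The last inequality follows from Fubini's theorem. Indeed, a state belongs to $\phi_\ell(Z^\ell)$ only if its backward trajectory is in $W_R$ at length $\ell$, and (12) bounds the measure of such $\ell$.

**Part II.** Take $Z=\mathcal C_N(r)$ and $\eta=d-r$, and let $T$ be the first length at which $h=r$. Proposition 1 gives $\log\mathcal J(T)\ge N^2(I(r)-\varepsilon_N)$. On $[T-\eta,T]$, the robot is in the bounded set $\{r\le h\le d\}$, and $\log\mathcal J$ varies by $O(N)$. Since $L_N=O(N)$, (17) implies (16). The statement on the other initial states follows from Theorem 1.

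**Part III.** Let $0<\varepsilon<I(r_1)-I(r)$. There is a closed disc $Y\subset\mathcal E\cap\{h<r\}$ on which $V<I(r)+\varepsilon$. To find it, move an almost minimizing point slightly towards its nearest point in $O$ and use the continuity of $V$. Necessarily $h>r_1$ on $Y$.

By the argument of Part II, the states over $Y$ that reach $\{h\le r_1\}$ have volume at most

$$\exp\big(-N^2(I(r_1)-I(r)-\varepsilon-o(1))\big)\to0.$$

By Theorem 1, almost all remaining states over $Y$ reach $B$. Let $Z$ be the set of those that do, so that $\operatorname{vol}Z$ stays bounded away from zero. Let $T$ be the length at arrival.

For a small fixed $\eta$, the last stretch of length $\eta$ lies in $\mathcal F\cap W_R$. There, Proposition 1 with $r_1$ gives $\mathcal J\ge\exp(-N^2(I(r)+\varepsilon+o(1)))$. By reversibility, each state on this stretch belongs to $\mathcal C_N(r)$ once its heading is reversed. Reversal preserves volume, so (17) yields

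$$\operatorname{vol}\mathcal C_N(r)\ge\exp\big(-N^2(I(r)+\varepsilon+o(1))\big).$$

Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 1.** The condition for equality holds for all $r$ sufficiently close to $d$, because the continuity of $V$ at $\partial\mathcal F$ gives $I(r)\to0$ as $r\to d$. For a uniformly sampled circle with the goal outside, it holds for every $r$. With proportional navigation, the rate in this example is

$$I(r)=\frac1{2\pi}\int_{\mathcal E\cap\{r<h<d\}}|\nabla u|^2\,\mathrm dx.$$

## V. Collisions Caused by the Attractive Force

If $\delta(\Gamma)<0$, the stable direction of circulation along $\Gamma$ leads towards the obstacle. We now show that this causes collisions from an open set of initial states.

### A. Capture by an Obstacle

Let $O$ be a smooth Jordan curve, and let Assumption 2 hold with normalized arc length $\mu$. We treat $b\equiv1$, since $b\equiv-1$ follows by reflecting the whole configuration. Suppose that $h$ is smooth on the band $A=\mathcal E\cap\{r\le h\le d\}$.

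Set $n=-\nabla h$ and $\tau=-Jn$. Let $\kappa$ be the curvature of the level curves of $h$, oriented by $\tau$. Writing $e=\tau\cos\psi+n\sin\psi$, we have

$$h'=-\sin\psi,\qquad\theta'=\psi'+\kappa\cos\psi.$$

We call the field *$\varepsilon$-aligned* if $\nabla u\ne0$ on $A\cap\{h<d\}$ and, for all large $N$, $\nabla\Phi\cdot n\ge|\nabla\Phi|\cos\varepsilon$ on $A$.

**Lemma 6.** Let the field be $\varepsilon$-aligned, where $0<\varepsilon\le\pi/8$. Consider solutions of (8) with $0<m_0\le m\le1$ and $|m'|,|g|,|\kappa|\le M$ in $A$. For all large $N$, every such solution that enters $A$ at $\ell=0$ with $h=d$ and $|\psi-\pi/2|\le\pi/8$ behaves as follows until it leaves $A$. The distance $h$ strictly decreases on an initial interval of length at most $\varepsilon$. Afterwards, $|\psi|\le3\varepsilon$ and

$$\Phi(x(\ell))\ge\frac{3\pi}8m(0)+\int_0^\ell(g-m\kappa)-C_M\,\varepsilon(1+\ell),\tag{18}$$

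where $C_M$ depends only on $M$.

The proof is given in Appendix D. Note that $\Phi$ vanishes at $h=d$ and is bounded on $A$ for each $N$. Hence, if the right side of (18) stays positive and tends to infinity with $\ell$, the robot must leave $A$ through $h=r$.

### B. Necessity of the Flux Criterion

**Theorem 3.** Suppose $\delta_*<0$, and let $O$ be a smooth Jordan curve with $\delta(O)<0$, sampled as above. Fix $\xi<h(x_g)$, $\alpha\in(0,1)$, any gain, and either avoidance direction. For every sufficiently small $d$, there is a nonempty open set of initial states over $\mathcal F$, independent of $N$, whose trajectories reach $\{h\le\alpha d\}$ for all large $N$.

*Proof.* Let $r=\alpha d$. For small $d$, the curvature of $O$ is smaller than $1/d$ in absolute value. Every circle of radius $d$ then meets $O$ in a finite set, so Assumption 2 holds.

**Part I.** We show that, given $\varepsilon$, the field is $\varepsilon$-aligned for small $d$. If $x\in A$, $p\in O$ and $|p-x|\le d$, then

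$$(p-x)\cdot n\ge h(x)-Cd^2>0.$$

Hence $\nabla u\cdot n>0$ where $h<d$. Where $h\ge d\cos(\varepsilon/2)$, this inequality also shows that every term of $\nabla\Phi$ is within the angle $\varepsilon$ of $n$.

On the rest of $A$, magnify by $1/d$ about $x$. The arc length integral of $(p-x)/|p-x|^2$ over $O\cap D(x,d)$ is invariant under this scaling. As $d\to0$, it converges uniformly to its value $2\arccos(h/d)\,n$ for a straight line. Thus $\nabla u$ is within the angle $\varepsilon/2$ of $n$ for small $d$, and Lemma 5 i) gives the claim.

**Part II.** Let $q=G\cdot n-\kappa$ on $O$, where $n$ and $\kappa$ are the limits from the goal side. The orientation $\tau$ has the goal on its right, so (6) gives $\oint_Oq=-\delta(O)>0$. Let $\bar q>0$ be the mean of $q$. Measure the arc length $\sigma$ from a point where the periodic primitive of $q-\bar q$ is minimal. Then $\int_0^\sigma q\ge\bar q\sigma$ for all $\sigma$.

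Start the robot just outside $A$ on the normal through this point, with heading $n$. For an open set of nearby states, it enters $A$ with $|\psi-\pi/2|\le\pi/8$, and its foot point on $O$ has $|\sigma|\le\varepsilon$. This set does not depend on $N$, since the CF force is inactive before entry.

After the initial interval of Lemma 6, we have $\sigma'=1+O(\varepsilon+d)$ and $g-\kappa=q(\sigma)\sigma'+O(\varepsilon+d)$. Therefore (18) gives

$$\Phi(x(\ell))\ge\frac{3\pi}8+\bar q\ell-C(\varepsilon+d)(1+\ell),$$

with $C$ independent of $\varepsilon$ and $d$. Choosing first $\varepsilon$ and then $d$ small makes the right side at least $1+\bar q\ell/2$. Hence the robot reaches $h=r$. ∎

### C. The Velocity Limiting Controller

The same mechanism affects (3), despite its variable speed and its switching rule. Here the range $d$ is arbitrary.

**Theorem 4.** Consider (3) with arbitrary $k_{\rm CF},k_p,k_v,d,\xi>0$ and $0<v_{\min}\le v/2$. Let $O$ be the circle $|x|=\rho$, sampled as above, and let $x_g=(\rho+d+2\xi,0)$. If $\rho$ is sufficiently large, there is a nonempty open set of initial conditions with positions in $\mathcal F$ and with the following property. For every $r\in(0,d)$, all large $N$ and both avoidance directions, every solution reaches $\{h\le r\}$ before reaching $B$.

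*Proof.* Start near $x=(-\rho-2d,0)$, $\dot x=(0.9v,0)$. From a small neighborhood of this state, the robot enters $A$ with $m\ge3/4$, $|\psi-\pi/2|\le\pi/8$ and a polar angle $\varphi$ with $|\varphi-\pi|\le\varepsilon$. These conditions are symmetric about the horizontal axis, so it suffices to consider $b\equiv1$.

By convexity, $(p-x)\cdot n\ge h(x)$ for all $p\in O$. By symmetry, $\nabla u$ is parallel to $n$. As in Part I above, the field is therefore $\varepsilon$-aligned for every $\varepsilon$. With $\gamma=k_v/v$, we have $|g|\le\gamma$, $|m'|\le4\gamma$ and $\kappa=1/|x|$, so Lemma 6 applies.

Let $\hat a$ be the unit vector towards the goal. Consider $|\psi|\le3\varepsilon$ and $\varphi\in[0.01,2\pi-0.01]$ modulo $2\pi$. For large $\rho$, we have $f=k_vv\hat a$ there. Uniformly as $\rho\to\infty$ and $\varepsilon\to0$,

$$\hat a\cdot e\to-\cos(\varphi/2),\qquad\hat a\cdot Je\to\sin(\varphi/2).$$

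Fix a large $\rho$ with $\gamma\rho\ge400$. For small $\varepsilon$, we distinguish three cases.

*Case i):* $\varphi\in[3\pi/2,5\pi/3]$. Here $\hat a\cdot e>0.6>v_{\min}/v$, so $k_{\rm VLC}=1$ and $g-m\kappa\ge\gamma/3$.

*Case ii):* any other $\varphi\in[0.01,2\pi-0.01]$. If $m>1/4$, then $k_{\rm VLC}=1$ and $g\ge\gamma/400\ge\kappa$. If $m\le1/4$, we use $g\ge0$. In both situations, $g-m\kappa\ge-\kappa/4$.

*Case iii):* $|\varphi|\le0.01$. Here $g-m\kappa\ge-2\gamma$.

After the initial interval, we also have $\rho\le\mathrm d\ell/\mathrm d\varphi\le1.1\rho$. Until $\varphi$ first equals $3\pi/2$, the integral in (18) is thus at least $-1/2$.

Count laps from that point. Each lap begins with a gain of at least $0.17\gamma\rho$ from Case i). It then loses at most $2$ in Case ii) and at most $0.05\gamma\rho$ in Case iii). When exactly $k$ laps have been completed, we have $\ell\le7\rho(k+2)$, and (18) gives

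$$\Phi\ge\frac{9\pi}{32}-\frac12+10k-C_M\varepsilon\big(1+7\rho(k+2)\big)\ge\frac14+k$$

for a sufficiently small $\varepsilon$ that does not depend on $r$. Hence the robot reaches $h=r$. It does not reach $B$ earlier, because $B$ is disjoint from $A$. ∎

**Remark 2.** Theorem 4 does not contradict the results of [1] on single points. It shows that the qualitative extension to point clouds in [1, Section IV] does not hold for the complete planner. Virtual agents that assign one avoidance direction to each obstacle do not help, since both directions fail from the same initial conditions.

## VI. Conclusion

For planar circular fields at constant speed, the flux margin of the attractive force separates safe from unsafe designs. Under Assumptions 1 and 2, a positive margin gives goal convergence from almost every state and a collision probability that decays exponentially in $N^2$ for starts in $\mathcal F$. Proportional navigation achieves this without any change to the CF force. A negative margin allows collisions that denser sampling does not remove, and the velocity limiting controller suffers from the same mechanism.

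The case $\delta_*=0$ remains open. Theorem 2 is asymptotic and gives no explicit sufficient value of $N$. Input constraints, moving obstacles and three-dimensional motion are not covered.

## Appendix

### A. Proof of Lemma 4

Suppose that a trajectory hits a point $p$ with sign $b$ at length $T$. Let $\varrho=|x-p|$, and let $\chi$ be the angle from $x-p$ to $e$. All other forces are bounded near the end of the trajectory. With $\chi_0=\arctan(bc)$, (8) gives

$$\varrho'=\cos\chi,\qquad\varrho\chi'=-\sqrt{1+c^2}\,\sin(\chi-\chi_0)+O(\varrho).$$

The rescaled time $\int\mathrm d\ell/\varrho$ diverges, because $\varrho\le T-\ell$. Eventually, outside any given neighborhoods of $\chi_0$ and $\chi_0+\pi$, the angle moves towards $\chi_0$ at a rescaled rate bounded away from zero. Hence $\chi$ converges to one of these two values.

The limit $\chi_0$ would give $\varrho'>0$. Thus the limit is $\chi_0+\pi$, which is the collision ray of [1]. It follows that

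$$(\log\mathcal J)'=-bc\,\frac{\sin\chi}{\varrho}+O(1)>0$$

near $T$, so $\mathcal J$ is bounded away from zero on $[0,T)$.

Let $Z_k$ be the set of states that hit $p$ with $T\le k$ and have $\mathcal J\ge1/k$ throughout. Those with $j\varepsilon<T\le(j+1)\varepsilon$ are within distance $\varepsilon$ of $p$ at length $j\varepsilon$. Their volume is therefore at most $2\pi^2k\varepsilon^2$. Summing over $j$ gives $\operatorname{vol}Z_k=O(\varepsilon)$, so $Z_k$ is null. The union over $k$ and $p$ proves the lemma. ∎

### B. Proof of Lemma 5

**Part I.** Let $x_N\to x\notin O$. The integrands defining $u_N(x_N)$ and $\nabla u_N(x_N)$ are uniformly bounded. Off the $\mu$-null circle $|p-x|=d$, they converge locally uniformly to continuous functions of $p$. Weak convergence of the empirical measures gives the stated convergence. The same argument with $\mu$ in their place shows that $\nabla u$ is continuous.

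On a disc at positive distance from $O$, the functions $\log^+(d/|x-p|)+C|x|^2$ are convex for a common $C$. Thus $u$ is locally a difference of convex functions. The critical values of such a function on a planar domain form a null set. This is a theorem of Landis, see [17] and [18, Theorem 3.1].

**Part II.** Contours lie in $\{h<d\}$, so $V=0$ on $\mathcal F$. The distributional Laplacian of $\log^+(d/|x|)$ has total variation $4\pi$. Mollification and the divergence theorem therefore give $\oint_\Gamma|\nabla u|\le4\pi c$ for every contour.

If the segment $[y,z]$ lies in $\mathcal E$, it meets every contour in the symmetric difference of $S(y)$ and $S(z)$. By the coarea formula, the integral in (14) over this symmetric difference is at most

$$\frac{4\pi c}{\delta_*}\int_{\mathbb R}\#\big(\{u=t\}\cap[y,z]\big)\,\mathrm dt\le\frac{4\pi c}{\delta_*}\int_{[y,z]}|\nabla u|.$$

Hence $V$ is finite and locally Lipschitz on $\mathcal E$.

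**Part III.** By the condition on $b$, there is no cancellation in (13). Thus $|u|$ is lower semicontinuous and positive on $\{h<d\}$, and $|u|\ge a_0>0$ on $\{h\le r\}$. Choose $a\in(0,a_0)$ such that $\pm a$ are regular values. Then $\mathcal E\cap\{|u|=a\}$ consists of finitely many contours. Each has a surrounding band of contours within $\{r<h<d\}$.

Let $y\in\mathcal E$ with $h(y)\le r$. A generic path in $\mathcal E$ from $x_g$ to $y$ crosses $\{|u|=a\}$ an odd number of times. One of these contours therefore separates $y$ from $x_g$, and $S(y)$ contains its band. Consequently, $I(r)$ is at least the minimum of finitely many positive integrals. ∎

### C. Proof of Proposition 1

Consider any sequence of admissible segments with $N\to\infty$ whose endpoints converge to $y_0$ and $y_1$. By compactness and the continuity of $V$, it suffices to show that $N^{-2}\log\mathcal J\to V(y_1)-V(y_0)$ along a subsequence. We construct a limiting current, show that it follows the level curves of $u$, and then compute its strength.

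**Part I.** The segments lie in the closed set $K=\{x\in\mathcal E:h\ge r,\ |x-x_g|\ge\xi\}$. Define measures $\nu_N$ on the state space by

$$\int\zeta\,\mathrm d\nu_N=\frac1N\int\zeta(x(\ell),\theta(\ell))\,\mathrm d\ell.$$

On each bounded part of $K$, Lemma 3 applies with a radius of order $1/N$. The states over a disc of this radius thus have $\nu_N$-mass $O(N^{-2})$. A subsequence of $\nu_N$ therefore converges vaguely to a measure $\nu$ on $K\times S^1$ whose spatial marginal has a locally bounded density.

Define a locally bounded vector field $j$ by $\int X\cdot j\,\mathrm dx=\int X\cdot e\,\mathrm d\nu$ for all test fields $X$. For every test function $\zeta(x)$, we have $\int\nabla\zeta\cdot e\,\mathrm d\nu_N=O(1/N)$, so $\operatorname{div}j=0$. Hence $j=J\nabla w$ for a locally Lipschitz function $w$ on $\mathbb R^2$, with $\nabla w=0$ outside $K$. By (10) and Lemma 5,

$$N^{-2}\log\mathcal J\to-\int\nabla u\cdot Je\,\mathrm d\nu=\int_K\nabla u\cdot\nabla w\,\mathrm dx.\tag{19}$$

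**Part II.** For a smooth compactly supported field $X$, (8) gives

$$(X\cdot Je)'=N(X\cdot e)(\nabla u_N\cdot e)+O(1),$$

where the error vanishes outside the support of $X$. Integrating and dividing by $N^2$ yields $\int(X\cdot e)(\nabla u\cdot e)\,\mathrm d\nu=0$. Let $X$ tend to $\nabla u$ uniformly on $K$. Then $\nabla u\cdot e=0$ holds $\nu$-almost everywhere, and therefore

$$\int|\nabla u_N\cdot e|\,\mathrm d\ell=o(N),\qquad\nabla u\cdot J\nabla w=0\ \text{ a.e. in }\mathcal E.\tag{20}$$

Near any contour or compact level arc on which $\nabla u\neq0$, we can use $u$ as one of two $C^1$ coordinates. By (20), $w$ is a Lipschitz function of $u$ alone there.

Let $t\ne0$ be a regular value. A component of $\mathcal E\cap\{u=t\}$ that is not a contour accumulates at $O$. Each of its points can therefore be joined to $\{h<r\}$ by a compact subarc. Since $\nabla w=0$ in $\{h<r\}$, it follows that $\nabla w=0$ near this subarc. By Lemma 5 i) and the coarea formula, only contours contribute to (19).

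**Part III.** Fix a thin annulus $\mathcal A$ whose closure is foliated by contours $\Gamma_t\subset\{u=t\}$, $t\in[t_1,t_2]$. Write $w=\omega(u)$ on $\mathcal A$. Choose a smooth unit field $\tilde n$ on the closure with $\tilde n\cdot\nabla u>0$, and let $\vartheta$ be its locally defined angle.

The relative heading $\beta=\theta-\vartheta$ satisfies $\beta'=-N\nabla u_N\cdot e+O(1)$. For large $N$, this is negative near $\beta\equiv0$ and positive near $\beta\equiv\pi$ modulo $2\pi$. On each passage through $\mathcal A$, a continuous branch of $\beta$ that starts in $[0,2\pi)$ therefore stays in $[-\pi,2\pi]$.

Let $\zeta\in C_c^\infty(t_1,t_2)$. For large $N$, $\zeta(u_N)$ vanishes near $\partial\mathcal A$. We integrate by parts over all passages. Boundary terms arise only at the two ends of the segment, so (20) gives

$$\Big|\int\zeta(u_N)\beta'\,\mathrm d\ell\Big|\le C+C\int|\nabla u_N\cdot e|\,\mathrm d\ell=o(N).$$

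In $\mathcal A$, equation (8) reads

$$N(u_N\circ x)'=G\cdot Je-\nabla\vartheta\cdot e-\beta'.$$

Multiply it by $\zeta(u_N)/N$ and integrate over the passages. The left side becomes the increment of the function that equals $\int_{-\infty}^{u_N}\zeta$ on $\mathcal A$ and is extended by constants to both sides of $\mathcal A$. Let $\Sigma_t$ be the side of $\Gamma_t$ into which $\nabla u$ points. In the limit, we obtain

$$\int\zeta(t)\big(\mathbf 1_{\Sigma_t}(y_1)-\mathbf 1_{\Sigma_t}(y_0)\big)\,\mathrm dt=\int_{\mathcal A}\zeta(u)\,(G\cdot Jj-\nabla\vartheta\cdot j)\,\mathrm dx.$$

Orient $\Gamma_t$ by $-J\nabla u$, so that $\Sigma_t$ is on its left. Since $j=\frac{\mathrm d\omega}{\mathrm dt}(u)\,J\nabla u$, the coarea formula turns the right side into

$$\int\zeta(t)\,\frac{\mathrm d\omega}{\mathrm dt}\oint_{\Gamma_t}(\mathrm d\vartheta-G\cdot J\,\mathrm dx)\,\mathrm dt.$$

The transversal field $\tilde n$ has the same total rotation as the tangent of $\Gamma_t$. By (6), the inner integral is $-\delta(\Gamma_t)$ if $x_g\in\Sigma_t$ and $\delta(\Gamma_t)$ otherwise. As $\zeta$ is arbitrary, both cases give

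$$\nabla w(x)=\frac{\mathbf 1_{S(y_1)}(x)-\mathbf 1_{S(y_0)}(x)}{\delta(\Gamma_x)}\,\nabla u(x)\tag{21}$$

almost everywhere on $\mathcal A$. Countably many such annuli cover all contours. Inserting (21) into (19) gives $V(y_1)-V(y_0)$. ∎

### D. Proof of Lemma 6

Equation (8) gives $m\psi'=-\nabla\Phi\cdot e+g-m\kappa\cos\psi$. Consider an interval on which $2\varepsilon\le|\psi|\le3\pi/4$. By alignment,

$$|\psi|'\le C_0-|\nabla\Phi|\sin\varepsilon,\qquad C_0=2M/m_0.$$

Moreover, $h$ is monotone on this interval with $|h'|\ge\sin2\varepsilon$. The length spent in a layer $\{d_1<h\le d\}$ is thus at most $\eta=(d-d_1)/\sin2\varepsilon$. Choose $d_1<d$ such that $\max(1,C_0)\,\eta\le\varepsilon/2$.

On the rest of $A$, $|\nabla\Phi|\to\infty$ uniformly by Lemma 5 i), so $|\psi|'\le-2\pi/\varepsilon$ there for large $N$. It follows that the interval has length at most $\varepsilon$, and that $|\psi|$ increases on it by at most $\varepsilon/2$.

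Starting from $\psi(0)\in[3\pi/8,5\pi/8]$, the angle therefore never reaches $3\pi/4$. It falls to $2\varepsilon$ within length $\varepsilon$, and $h$ strictly decreases until then. Afterwards, $|\psi|\le3\varepsilon$. Finally, integrating

$$(\Phi\circ x+m\psi)'=g-m\kappa\cos\psi+m'\psi$$

and using $\Phi(x(0))=0$ gives (18). ∎

## References

[1] M. Becker, J. Köhler, S. Haddadin, and M. A. Müller, "Motion planning using reactive circular fields: A 2D analysis of collision avoidance and goal convergence," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2023.3303168; arXiv:2210.16106.

[2] L. Singh, H. Stephanou, and J. Wen, "Real-time robot motion control with circulatory fields," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1996.

[3] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robot. Res.*, vol. 5, 1986.

[4] S. Haddadin, R. Belder, and A. Albu-Schäffer, "Dynamic motion planning for robots in partially unknown environments," in *Proc. IFAC World Congress*, 2011.

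[5] M. Becker, T. Lilge, M. A. Müller, and S. Haddadin, "Circular fields and predictive multi-agents for online global trajectory planning," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

[6] M. Becker *et al.*, "Informed circular fields for global reactive obstacle avoidance of robotic manipulators," arXiv:2212.05815.

[7] A. Ataka, H.-K. Lam, and K. Althoefer, "Magnetic-field-inspired navigation for robots in complex and unknown environments," *Front. Robot. AI*, vol. 9, 2022.

[8] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robot. Autom.*, vol. 8, 1992.

[9] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robot. Res.*, vol. 38, 2019.

[10] M. Sawant, I. Polushin, and A. Tayebi, "Hybrid feedback control design for non-convex obstacle avoidance," arXiv:2304.10598.

[11] A. S. Matveev, M. C. Hoy, and A. V. Savkin, "Proofs of the technical results justifying a biologically inspired algorithm for reactive navigation of nonholonomic robots in maze-like environments," arXiv:1111.4767.

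[12] H. Abelson and A. diSessa, *Turtle Geometry*. MIT Press, 1981.

[13] V. Lumelsky and S. Tiwari, "An algorithm for maze searching with azimuth input," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1994.

[14] M. P. Wojtkowski, "W-flows on Weyl manifolds and Gaussian thermostats," *J. Math. Pures Appl.*, vol. 79, 2000.

[15] M. Abate and F. Tovena, "Poincaré–Bendixson theorems for meromorphic connections and holomorphic homogeneous vector fields," *J. Differential Equations*, vol. 251, 2011; arXiv:0903.3485.

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[17] D. Pavlica and L. Zajíček, "Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$," *Indiana Univ. Math. J.*, vol. 55, 2006.

[18] J. Bourgain, M. V. Korobkov, and J. Kristensen, "On the Morse–Sard property and level sets of Sobolev and BV functions," *Rev. Mat. Iberoam.*, vol. 29, 2013; arXiv:1007.4408.
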